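# The Worst-case Cost of Multiple Estimation Models in Discrete-time Adaptive Iterative Learning Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how much tracking error can be caused by adding estimation models to the adaptive iterative learning controller of Padmanabhan, Makam and George. Their convergence proof bounds the error energy by a multiple of the number of models $M$. We determine the true worst-case order, for bounded references, initial states and initial estimates, and for an input coefficient strictly above its known lower bound. The order depends on the number $p$ of unknown parameters that multiply functions of the state. Under arbitrary switching, the energy is bounded independently of $M$ if $p\le 3$, and is $O(M^{1-2/(p-1)})$ if $p\ge4$. The latter order is attained on linear plants by the original switching criteria, with a restriction on the horizon for the per-sample criterion. It is attained with high probability for sufficiently spread random initial estimates, by iteration-varying references and initial states that depend on those estimates. The growth is caused by the projection that prevents division by zero. If only one model is projected, and that model serves as a fallback, the energy is bounded independently of $M$ for every $p$.

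## 1 Introduction

Iterative Learning Control (ILC) improves the execution of a finite-duration task by using data from its earlier executions. In Adaptive ILC, these data update an estimate of the plant parameters, and the input is computed from the estimate. Chi, Hou and Xu [2] showed that this approach handles discrete-time plants whose references and initial states change from one iteration to the next.

A badly initialized estimate produces a large transient. The Multiple Models, Switching and Tuning methodology [3, 4] therefore runs several estimators in parallel and gives control to the one that currently predicts best. Padmanabhan, Makam and George [1] brought it to discrete-time Adaptive ILC. Each of their $M$ models follows a normalized gradient law [5], with a projection that keeps the estimated input coefficient away from zero. They give two switching criteria, prove convergence for both, and observe faster convergence in simulations.

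Their proof shows that the identification error of each model is square-summable, and it makes no use of which model is selected. The bound that it yields on the error energy is the sum of $M$ single-model bounds. Thus the guarantee worsens as models are added. Is this a weakness of the proof, or can a large collection of models really make the controller much worse?

Quantitative results on switching are available mainly for *fixed* candidate models. Morse [6] bounds the gain of a supervisor over a continuum of candidates. Buchstaller and French [7] obtain gain bounds that need not grow when the candidate set is refined, and Freeman and French [8] develop the estimation-based approach for ILC. Sun and Jadbabaie [9] give finite-time bounds in terms of the number of candidates. These results do not cover candidates that are all being tuned. For the scheme of [1], we know of no earlier upper bound that is sublinear in $M$, and no lower bound that grows with $M$.

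Under the assumptions of Section 2, this article makes the following contributions:

- For arbitrary switching, the error energy is shown to be $O(1)$ when $p\le3$, and $O(M^{1-2/(p-1)})$ when $p\ge4$.
- A matching lower bound is proved for linear plants, when the initial estimates are random and spread widely enough for the projection to act. It holds for the per-iteration criterion on every horizon $T$. For the per-sample criterion it holds when $T=1$ or $T\ge n+2$, where $n$ is the plant order.
- A small change in the use of the projection is shown to remove the dependence on $M$ altogether.

Several ideas are borrowed. The energy function of Section 3 is a heavy-tailed relative of the Wills functional, whose monotonicity under contractions is due to Mourtada [10]. We use a Kneser–Poulsen inequality of Bezdek and Naszódi [11], and the maximal-volume bases known as barycentric spanners [12]. The rotation in Section 4 is the geometric phase familiar from the quantum Zeno effect [13]. Section 5 rests on the linearity of unprojected estimators, which is exploited in [14], and on the Bessel inequality for Kaczmarz iterations [15].

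Section 2 states the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 presents the modified scheme. Examples and concluding remarks follow in Sections 6 and 7.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $a_+=\max(a,0)$, and $P_L$ is the orthogonal projector onto a subspace $L$. Positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on the plant and on the quantities $\beta,b_{\min},R,\bar\rho$ introduced below. They never depend on $M$, the initial estimates, the task or the switching.

## 2 Problem Formulation

We use the setting of [1]. In iteration $k\ge1$, at sample $t\in\{0,\dots,T-1\}$, the plant obeys
$$
x_{i,k}(t+1)=x_{i+1,k}(t)\quad(i<n),\qquad x_{n,k}(t+1)=\theta^T(t)\phi_k(t).\tag{1}
$$
Here $\theta=[\theta_1^T,b,d]^T$ is unknown, $\phi_k(t)=[\xi^T(x_k(t)),u_k(t),1]^T$, and $\xi:\mathbb R^n\to\mathbb R^p$ is known, with $p\ge1$. Put $q=p+2$.

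A *task* consists of initial states $x_k(0)$, shared by the plant and the reference model, and reference values $\rho_k(t)$. The last component of the tracking error is $e_k(t+1)=x_{n,k}(t+1)-\rho_k(t)$, and we set $e_0=0$. The other components are its delays.

Model $j\in\{1,\dots,M\}$ has the estimate $\hat\theta_{j,k}(t)$ and the identification error $\hat e_{j,k}(t+1)=(\theta(t)-\hat\theta_{j,k}(t))^T\phi_k(t)$. It is updated by
$$
\hat\theta_{j,k+1}(t)=\mathrm{Proj}\left[\hat\theta_{j,k}(t)+\frac{\phi_k(t)\,\hat e_{j,k}(t+1)}{1+\|\phi_k(t)\|^2}\right],\tag{2}
$$
where $\mathrm{Proj}$ replaces $\hat b$ by $\max(\hat b,b_{\min})$. Given the selected model $j^*$ and a fixed $\beta\in(0,1)$, the input $u_k(t)$ is the solution of
$$
\hat\theta_{j^*,k}^T(t)\phi_k(t)=\rho_k(t)+\beta e_{k-1}(t+1).\tag{3}
$$
The two switching criteria of [1] are as follows.

- **Case 1.** All of iteration $k$ uses a model that minimizes $\sum_t\hat e_{j,k-1}^2(t+1)$.
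- **Case 2.** Sample $t\ge1$ uses a model that minimizes $|\hat e_{j,k}(t)|$. Sample $0$ uses one that minimizes $|\hat e_{j,k-1}(T)|$.

The initial selection and the breaking of ties are arbitrary. Our objective is to find the worst-case dependence on $M$ of the *error energy*
$$
J(t)=\sum_{k\ge1}e_k^2(t+1).\tag{4}
$$

**Assumption 1.** The function $\xi$ is bounded on bounded sets, and $b(t)>b_{\min}>0$ for all $t$. We write $h(t)=b(t)-b_{\min}$.

**Assumption 2.** The initial estimates satisfy $\|\theta(t)-\hat\theta_{j,1}(t)\|\le R$ and $\hat b_{j,1}(t)\ge b_{\min}$.

**Assumption 3.** The task satisfies $\|x_k(0)\|\le\bar\rho$ and $|\rho_k(t)|\le\bar\rho$.

*Remark 1.* The radius $R$ stays fixed as $M$ grows. Any growth of $J$ is therefore due to the number of models, and not to the addition of worse ones.

## 3 An Upper Bound for Arbitrary Switching

In this section, the selected model may be any function of $k$ and $t$.

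### 3.1 Error Equations

Fix $t$ and suppress it. Let $w_{j,k}=\theta-\hat\theta_{j,k}$, and call $W_k=(w_{j,k})_j$ the *bank*. A vector $w\in\mathbb R^q$ has components $(w^\xi,w^b,w^d)$, and $\mathbf e_b,\mathbf e_d$ are the last two coordinate vectors. Put $\nu_k=\phi_k/\|\phi_k\|$ and $\lambda_k=(1+\|\phi_k\|^2)^{-1}\le1/2$. Then (2) reads
$$
w_{j,k+1}=A_kw_{j,k}-\pi_{j,k}\mathbf e_b,\qquad A_k=I-(1-\lambda_k)\nu_k\nu_k^T,\tag{5}
$$
where $\pi_{j,k}=((A_kw_{j,k})^b-h)_+$ is the *correction* made by the projection. This update is $1$-Lipschitz and fixes the origin.

By (3), $e_k=\hat e_{j^*,k}+\beta e_{k-1}$. Hence
$$
(1+\beta)^{-2}\sum_k\hat e_{j^*,k}^2\le J\le(1-\beta)^{-2}\sum_k\hat e_{j^*,k}^2.\tag{6}
$$
We have $\|A_ky\|^2\le\|y\|^2-\frac34(\nu_k^Ty)^2$ and $\|w_{j,k+1}\|^2\le\|A_kw_{j,k}\|^2-2h\pi_{j,k}$. Telescoping gives
$$
\|w_{j,k}\|\le R,\qquad\sum_k(\nu_k^Tw_{j,k})^2\le\tfrac43R^2,\qquad\sum_k\pi_{j,k}\le\frac{R^2}{2h}.\tag{7}
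$$
More generally, if $y_{k+1}=A_ky_k+\delta_k$, then superposition and the triangle inequality in $\ell_2$ give
$$
\sum_{k=l}^{l'}(\nu_k^Ty_k)^2\le\frac43\Big(\|y_l\|+\sum_{k=l}^{l'-1}\|\delta_k\|\Big)^2.\tag{8}
$$

**Lemma 1.** *Under Assumptions 1–3, there are constants $\bar\phi$ and $\kappa<1$, independent of $M$, such that $\|\phi_k\|\le\bar\phi$ and $|\nu_k^Tw_{j,k+1}|\le\kappa|\nu_k^Tw_{j,k}|$ for all $j,k,t$.*

*Proof.* Use induction on $t$, and suppose that $x_k(t)=O(1)$. Then $\xi(x_k(t))=O(1)$ and $e_k=bu_k+O(1)$.

Since $|\phi_k^TA_kw_{j,k}|=\lambda_k|\phi_k^Tw_{j,k}|\le R/2$, we have $(A_kw_{j,k})^bu_k=O(1)$. The projection does not increase $|w^b|$. Hence $bu_k=\hat b_{j,k+1}u_k+O(1)$ for every $j$. Equation (3) now gives
$$
\hat b_{j^*,k+1}u_{k+1}=\beta\hat b_{j^*,k+1}u_k+O(1).
$$
As $\hat b_{j^*,k+1}\ge b_{\min}$, we obtain $|u_{k+1}|\le\beta|u_k|+O(1)$, and also $u_1=O(1)$. Thus $u_k(t)$ and $x_k(t+1)$ are $O(1)$.

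For the second claim, $w^b_{j,k}\le h$ implies $\pi_{j,k}\le(1-\lambda_k)|\nu_k^b|\,|\nu_k^Tw_{j,k}|$. By (5), the claim holds with the factor
$$
\lambda_k+(1-\lambda_k)(\nu_k^b)^2\le\frac{1+u_k^2}{2+u_k^2},
$$
which is bounded away from $1$. ∎

### 3.2 Energy Analysis

Define $\gamma=0$ for $p\le3$, and $\gamma=1-2/(p-1)$ for $p\ge4$.

**Theorem 1.** *Under Assumptions 1–3, the laws (2) and (3), with arbitrary switching, guarantee for every $t$ that*
$$
\sum_k\max_j\hat e_{j,k}^2(t+1)\le CM^\gamma\qquad\text{and}\qquad J(t)\le CM^\gamma.
$$

*Proof.* There are four parts. Part 1 constructs an energy function whose size does not depend on $M$. Part 2 uses it to bound the corrections made while the bank is thin in two directions. Part 3 bounds the errors of a few representative models, and Part 4 passes to all models.

Dividing the $w_{j,k}$ and $h$ by $R$, we may take $R=1$. By (6) and Lemma 1, it suffices to bound $\sum_k\bar e_k^2$, where $\bar e_k=\max_j|\nu_k^Tw_{j,k}|$. Define the widths of the bank and the accumulated correction by
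$$
s_m(k)=\min_{\dim L=m}\max_j\operatorname{dist}(w_{j,k},L),\qquad\Lambda(l,k)=\max_j\sum_{i=l}^{k-1}\pi_{j,i},
$$
where $L$ ranges over linear subspaces. The $A_k$ are linear contractions, so
$$
s_m(k)\le s_m(l)+\Lambda(l,k)\qquad(l\le k).\tag{9}
$$

*Part 1: An Energy Function for the Bank.*

If $h\ge1$, no corrections occur and the conclusion (12) below is vacuous. In Parts 1 and 2 we therefore assume $h<1$.

Adjoin a fictitious model $w_0=0$. For a bank in the unit ball and weights $\tau_j\in[0,1/2]$, with $\tau_0=0$, define
$$
V(W,\tau)=\int_{\mathbb R^q}\max_{0\le j\le M}\big(1-\tau_j+\|y-w_j\|^2\big)^{-q}\,dy.
$$
This is nondecreasing in each weight. Its integrand is at most $(\frac12+(\|y\|-1)_+^2)^{-q}$, so $0\le V\le C$.

The superlevel sets of the integrand are unions of balls centred at the $w_j$, with radii independent of $W$. By [11, Theorem 1.3], the volume of a finite union of balls of arbitrary radii does not increase if no coordinatewise distance between the centres increases. In a suitable orthonormal basis, $A_k$ contracts one coordinate and fixes the others. Therefore
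$$
V(A_kW,\tau)\le V(W,\tau).\tag{10}
$$

Next, let $\pi_j=(w_j^b-h)_+$ and $w_j'=w_j-\pi_j\mathbf e_b$. We claim that there is a constant $c_1\in(0,h]$ such that
$$
V(W',\tau+c_1\pi)\le V(W,\tau)\tag{11}
$$
whenever the new weights are at most $1/2$.

To prove this, lower a level $\sigma$ from $1$ to $h$. Give model $j$ the $b$-coordinate $\min(w_j^b,\sigma)$ and the weight $\tau_j+c_1(w_j^b-\sigma)_+$. Fix a line $y=y_\perp+z\mathbf e_b$ with $y_\perp\perp\mathbf e_b$, and let $I(\sigma)$ be the integral along this line. The function $I$ is continuous. It suffices to show that $I'\ge0$ on each open interval that contains no $w_j^b$ and on which some model moves.

On such an interval, all moving models have $b$-coordinate $\sigma$, and their weights change at the same rate. Their maximum is thus attained by one fixed model, and has the form
$$
f(z)=(S^2+(z-\sigma)^2)^{-q},\qquad S\ge\tfrac12,\quad\frac{d(S^2)}{d\sigma}=c_1,\quad\|y_\perp\|\le S+1.
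$$
The stationary models include $w_0$ and have smaller $b$-coordinates. Hence $f$ exceeds all their terms exactly on a half-line $(z_0,\infty)$. Comparison with $w_0$ at $z_0$ gives
$$
S^2+(z_0-\sigma)^2\le1+(S+1)^2+z_0^2.
$$
It follows that $2\sigma(z_0-\sigma)\ge-2S-3\ge-8S$. Thus $\alpha=(z_0-\sigma)/S\ge-4/h$. Differentiating under the integral,
$$
I'(\sigma)=\int_{z_0}^\infty\partial_\sigma f\,dz=f(z_0)\Big(1-\frac{c_1q}{S}G(\alpha)\Big),
$$
where
$$
G(\alpha)=(1+\alpha^2)^q\int_\alpha^\infty(1+x^2)^{-q-1}dx.
$$
The function $G$ is continuous and tends to zero at $+\infty$, so it is bounded on $[-4/h,\infty)$. A sufficiently small $c_1$ gives $I'\ge0$, which proves (11).

In particular, $V_k=V(W_k,0)$ is nonincreasing in $k$.

*Part 2: Corrections of a Thin Bank.*

Put $c_0=1/(4q+4)$. Call an interval $[l,k)$ *thin* if $\Lambda=\Lambda(l,k)>0$ and $s_p(l)\le2\Lambda/c_0$. We show that every thin interval satisfies $V_l-V_k\ge c\Lambda^{(p+1)/2}$.

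Let model $j$ attain $\Lambda$, and let $k'\le k$ be the iteration just after its last positive correction in $[l,k)$. Give each model the weight $c_1$ times its total correction in $[l,k')$. These weights are at most $1/2$ by (7), and that of model $j$ is $\delta=c_1\Lambda$. By (10) and (11),
$$
V_l-V_k\ge V(W_{k'},\tau)-V(W_{k'},0).
$$
At iteration $k'$ we have $w_j^b=h\ge w_i^b$ for all $i$. By (9), there is also a two-dimensional subspace $F$ with $\|P_Fw_i\|\le C_0\Lambda$ for all $i$, where $C_0=1+2/c_0$.

Consider the points $y=w_j+v$, where $v=v_1+v_2+v_3$ and
$$
v_1\in[0,1]\mathbf e_b,\qquad v_2\in F,\ \|v_2\|\le\frac{c_1}{16C_0},\qquad\|v_3\|\le\frac{\sqrt\delta}2.
$$
For every $i$,
$$
\|y-w_i\|^2-\|v\|^2=2v^T(w_j-w_i)+\|w_j-w_i\|^2\ge-4C_0\Lambda\|v_2\|-\|v_3\|^2\ge-\delta/2.
$$
At these points the unweighted integrand is at most $(1+\|v\|^2-\delta/2)^{-q}$. The weighted one is at least $(1+\|v\|^2-\delta)^{-q}$. Since $\|v\|\le3$, they differ by at least $c\delta$.

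The points fill a volume of at least $c\delta^{(q-3)/2}$. Indeed, suppose that $C_0\Lambda\le h/2$. Then $h=\mathbf e_b^Tw_j\le h/2+\operatorname{dist}(\mathbf e_b,F)$. So $v_1+v_2$ fills a three-dimensional volume of at least $c$, and $v_3$ supplies the other $q-3$ dimensions. If $C_0\Lambda>h/2$, then $\delta\ge c$ and $v_3$ alone suffices. This proves $V_l-V_k\ge c\Lambda^{(p+1)/2}$.

Now take disjoint thin intervals with accumulated corrections $\Lambda_i$. We have just shown that $\sum\Lambda_i^{(p+1)/2}\le C$. By (7), $\sum\Lambda_i\le CM$ and $\Lambda_i\le C$. Consequently,
$$
\sum_i\Lambda_i^2\le CM^\gamma.\tag{12}
$$
For $p\le3$ this is immediate. For $p\ge4$, split the sum at $\Lambda_*=M^{-2/(p-1)}$. The two parts are at most $CM\Lambda_*$ and $C\Lambda_*^{(3-p)/2}$, and each of these equals $CM^\gamma$.

*Part 3: Errors of Representative Models.*

Fix a finite range of iterations starting at $1$. No constant will depend on its length. Call this range the block of level $-1$.

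For $m=0,\dots,p$, cut each block of level $m-1$, from left to right, into blocks of level $m$. A block starting at $l$ is extended within its parent for as long as
$$
\Lambda(l,k)\le c_0s_m(k).\tag{13}
$$
By (9), every $k$ in the block also satisfies $\Lambda(l,k)\le s_m(l)$.

Among the $w_{j,l}$, choose a basis of their span that has maximal volume. Call the corresponding models, at most $q$ in number, the *representatives* of the block. By Cramer's rule, every $w_{j,l}$ is a combination of them with coefficients in $[-1,1]$. For $k$ in the block, with $i$ ranging over the representatives, define
$$
Z_k=\Big\{\sum_i\alpha_iw_{i,k}:|\alpha_i|\le1\Big\},\qquad H_k^Z(v)=\sum_i|v^Tw_{i,k}|,\qquad H_k(v)=\max_j|v^Tw_{j,k}|.
$$
Thus $H_k^Z$ is the support function of $Z_k$. Keeping the coefficients chosen at $l$, we obtain from (5) and (13)
$$
\operatorname{dist}(w_{j,k},Z_k)\le(q+1)\Lambda(l,k)\le s_m(k)/4.\tag{14}
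$$
This improves to
$$
\operatorname{dist}(w_{j,k},2Z_k)\le(2q+1)s_{m+1}(k).\tag{15}
$$
If $s_{m+1}\ge s_m/2$, then (15) is clear. Otherwise, let $L$ attain $s_{m+1}$. For a unit vector $v\in L$, the subspace $L\cap v^\perp$ has dimension $m$, so $H_k(v)\ge s_m-s_{m+1}>s_m/2$. Then (14) gives $H_k\le2H_k^Z$ on $L$. Hence $P_Lw_{j,k}=P_Lz$ for some $z\in2Z_k$. The components of $w_{j,k}$ and $z$ orthogonal to $L$ have norms at most $s_{m+1}$ and $2qs_{m+1}$, which proves (15).

Let $a_k^{(m)}=H_k^Z(\nu_k)$, computed in the block of level $m$ that contains $k$. Let $\mathcal S_m=\sum_ls_m(l)^2$, summed over the starting points of the blocks of level $m$. Put $a^{(-1)}=0$ and $\mathcal S_{-1}=1$.

Consider a representative $i$ of a block of level $m$ starting at $l$. By (15) for the parent block, $w_{i,l}$ is a combination of the parent's representatives, with coefficients in $[-2,2]$, plus a remainder $y_l$ of norm at most $(2q+1)s_m(l)$. For $m=0$, use the empty combination.

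Keep these coefficients fixed during the block. The remainder then obeys $y_{k+1}=A_ky_k+\delta_k$, with total forcing at most $(2q+1)s_m(l)$. Also $|\nu_k^Tw_{i,k}|\le2a_k^{(m-1)}+|\nu_k^Ty_k|$. Applying (8) and summing over representatives and blocks gives
$$
\sum_k\big(a_k^{(m)}\big)^2\le C\sum_k\big(a_k^{(m-1)}\big)^2+C\mathcal S_m.\tag{16}
$$

To bound $\mathcal S_m$, divide the starting points $l$ into three classes. In the last two, $l^-$ denotes the start of the preceding block in the same parent.

- If $l$ starts its parent, these points together contribute at most $\mathcal S_{m-1}$, since the widths decrease with $m$ and $s_0\le1$.
- If $s_m(l)\le s_m(l^-)/2$, these points together contribute at most $\mathcal S_m/4$.
- In the remaining case, the failure of (13) gives $s_p(l^-)\le s_m(l^-)<2s_m(l)<2\Lambda(l^-,l)/c_0$. The intervals $[l^-,l)$ are thin and disjoint, so these points contribute at most $CM^\gamma$ by (12).

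Thus $\frac34\mathcal S_m\le\mathcal S_{m-1}+CM^\gamma$. Induction on $m$ and (16) show that $a_k=a_k^{(p)}$ satisfies $\sum_ka_k^2\le CM^\gamma$.

*Part 4: Errors of All Models.*

In a block of level $p$, any unit vectors $\nu,\nu'$ satisfy
$$
H_k(\nu')\le H_k(\nu)+2H_k^Z(\nu)+2H_k^Z(\nu').\tag{17}
$$
This is trivial if they are parallel. Otherwise, let $\vartheta$ be their angle. As $p=q-2$, their plane contains a unit vector $v$ with $H_k(v)\ge s_p$. By (14), $H_k^Z(v)\ge\frac34s_p$. The coefficients of $v$ in the basis $\nu,\nu'$ are at most $1/\sin\vartheta$ in magnitude, so
$$
\tfrac34s_p\sin\vartheta\le H_k^Z(\nu)+H_k^Z(\nu').
$$
The vector $\nu'-\nu\cos\vartheta$ has norm $\sin\vartheta$. Hence (14) also gives
$$
H_k(\nu')\le H_k(\nu)+H_k^Z(\nu'-\nu\cos\vartheta)+\tfrac14s_p\sin\vartheta,
$$
and (17) follows.

If $k$ and $k+1$ lie in the same block, apply (17) at iteration $k+1$ to $\nu_k$ and $\nu_{k+1}$. Lemma 1 gives
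$$
\bar e_{k+1}\le\kappa\bar e_k+2a_k+2a_{k+1}.
$$
At the start $l$ of a block we have $\bar e_l\le a_l$, so the same inequality holds across blocks. Taking $\ell_2$ norms,
$$
\sum_k\bar e_k^2\le16(1-\kappa)^{-2}\sum_ka_k^2\le CM^\gamma.\qquad∎
$$

In summary, the error energy is controlled by the corrections made while the bank is thin in two directions. The next section shows that such corrections can be produced as often as (12) permits.

## 4 A Matching Lower Bound

The construction rotates the bank slowly until a few models meet the constraint $\hat b\ge b_{\min}$, and then rotates it back. These models are left with an error in $\hat b$. The switching criterion is induced to select one of them, and the procedure is repeated.

### 4.1 Slowly Varying Regressors

**Lemma 2.** *Let $K$ be skew-symmetric with $\|K\|\le1$, let $\nu$ be a unit vector, and put $\Pi=I-\nu\nu^T$. Let $\nu_k=e^{\vartheta_kK}\nu$ for $0\le k\le N$, where $|\vartheta_k-\vartheta_{k-1}|\le\sigma$. Define $A_k$ by (5), with any $\lambda_k\in[0,1/2]$. For $l\le k$ and any unit vector $y\perp\nu_l$,*
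$$
\big\|A_k\cdots A_{l+1}y-e^{\vartheta_kK}e^{-(\vartheta_k-\vartheta_l)\Pi K\Pi}e^{-\vartheta_lK}y\big\|\le\sigma+2N\sigma^2.
$$

*Proof.* Put $y_k=e^{-\vartheta_kK}A_k\cdots A_{l+1}y$ and $\delta=\vartheta_k-\vartheta_{k-1}$. Then $\|y_k\|\le1$ and $y_k=(\Pi+\lambda_k\nu\nu^T)e^{-\delta K}y_{k-1}$. Hence $|\nu^Ty_k|\le(|\nu^Ty_{k-1}|+\sigma)/2$, and by induction $|\nu^Ty_k|\le\sigma$.

The first-order expansions of $e^{-\delta K}$ and $e^{-\delta\Pi K\Pi}$ have remainders of norm at most $\sigma^2/2$. Therefore $\|\Pi y_k-e^{-\delta\Pi K\Pi}\Pi y_{k-1}\|\le2\sigma^2$. The exponentials are orthogonal, so these errors add. ∎

Let $g$ be a unit vector with $g^b=g^d=0$. Put $K=\mathbf e_bg^T-g\mathbf e_b^T$, so that $e^{\psi K}g=g\cos\psi+\mathbf e_b\sin\psi$. Consider the regressors
$$
\phi_k=\mathbf e_d+\epsilon(g\cos\vartheta_k+\mathbf e_b\sin\vartheta_k).\tag{18}
$$
Lemma 2 applies with $\nu=\chi(\mathbf e_d+\epsilon g)$, where $\chi=(1+\epsilon^2)^{-1/2}$. Let $Q$ be the plane rotation that takes $\mathbf e_d$ to $\nu$. Then $\|Q-I\|\le\epsilon$ and $\Pi K\Pi=\chi QKQ^T$. A unit vector $y\perp\mathbf e_d$ has a component of at most $\epsilon$ along $\nu_l$. With $\psi_k=(1-\chi)\vartheta_k$, we obtain for every such $y$
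$$
\big\|A_k\cdots A_{l+1}y-e^{(\psi_k-\psi_l)K}y\big\|\le4\epsilon+\sigma+2N\sigma^2.\tag{19}
$$
Let $\psi_k$ run in equal steps from $0$ to a given angle, and possibly back. For fixed $\epsilon$, the product $N\sigma$ is then fixed. Choosing first $\epsilon$ and then $\sigma$ makes the right side of (19) as small as desired.

### 4.2 Energy Analysis

**Theorem 2.** *Let $n=p\ge4$, $\xi(x)=x$ and $d(t)\equiv0$, and let Assumption 1 hold. Suppose that $R>h(0)$ and $\bar\rho\ge2R/(1-\beta)$. Use Case 1 with any $T$, or Case 2 with $T=1$ or $T\ge n+2$. Draw all initial estimates independently and uniformly from the sets allowed by Assumption 2. Then, with probability at least $1-e^{-cM}$, there is a task satisfying Assumption 3 for which*
$$
J(0)\ge cM^{1-2/(p-1)}.
$$

*Proof.* Part 1 reduces the problem to a choice of regressors, and Part 2 constructs three operations on the bank. Part 3 combines them for $T=1$, where the two criteria coincide. Part 4 treats longer horizons. Until then, all quantities refer to sample $0$.

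*Part 1: Choice of the Task.*

Any prescribed initial states and inputs are realized by defining $\rho_k(t)$ recursively from (3). We shall prescribe only small ones, so that $\|x_k(t)\|\le R/2$ and $\|\phi_k(t)\|\le3/2$ at all samples. Then $|e_k|\le3R/(2(1-\beta))$ and $|\rho_k|=|x_{n,k}-e_k|\le2R/(1-\beta)$, as required. Inputs and initial states that are not specified are zero.

We may therefore choose the regressors at sample $0$ freely in a small neighbourhood $U$ of $\mathbf e_d$ within the plane $\{\phi^d=1\}$. By (6), it suffices to make $\sum_k\hat e_{j^*,k}^2$ large.

Say that there is a *move* from $W$ to $W'$ with *gain* $\Gamma$ if, for each $\eta>0$, there are $\eta'>0$ and a finite sequence of regressors in $U$ with the following properties:

- Started from any bank within $\eta'$ of $W$, the sequence ends within $\eta$ of $W'$.
- From such a bank it gives $\sum\hat e_{j^*,k}^2\ge\Gamma-\eta$, whenever each selection after the first minimizes $\hat e_{j,k-1}^2$ to within $\eta'$.

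Moves can be concatenated, and their gains add: choose the later sequence first. For fixed $W$, the attainable pairs $(W',\Gamma)$ form a closed set. Since (5) is $1$-Lipschitz, a move of gain zero need only be checked from $W$ itself.

*Part 2: Three Moves.*

**Clearing.** There is a move that replaces every $w_j$ by $(w_j^\xi,0,0)$.

Alternate the regressors $\mathbf e_d\pm\epsilon\mathbf e_b$, which leave $w_j^\xi$ unchanged. By (7), the errors $w^d_{j,k}\pm\epsilon w^b_{j,k}$ tend to zero along the respective subsequences. The increments also tend to zero, because $\|w_{j,k+1}-w_{j,k}\|\le|\nu_k^Tw_{j,k}|$. Hence $w^b_{j,k},w^d_{j,k}\to0$.

**Storing.** Suppose that $w_j^b=w_j^d=0$ for all $j$. Take $g$ as in (18), a threshold $a_0>h$, and $\psi=\arcsin(h/a_0)$. There is a move to a bank $w_j-\mu_jg-\zeta_j\mathbf e_b$ such that
$$
0\le\mu_j\le\zeta_j\tan\psi,\qquad\zeta_j\ge(g^Tw_j-a_0)\sin\psi\cos\psi,\tag{20}
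$$
$$
\zeta_j>0\ \Longrightarrow\ g^Tw_j-\mu_j>a_0.\tag{21}
$$

Use (18), with $\psi_k$ running from $0$ to $\psi$ and back, and with error at most $\eta$ in (19). Consider a model that starts at $w$, and put $a=g^Tw$. In terms of its corrections $\pi_l$, define
$$
\mu(k)=\sum_{l\le k}\pi_l\sin\psi_l,\qquad\zeta(k)=\sum_{l\le k}\pi_l\cos\psi_l.
$$
Apply (19) to $w$ and to each correction, and use $\sum\pi_l\le R^2/(2h)$. After $k$ steps the model is at
$$
e^{\psi_kK}\big(w-\mu(k)g-\zeta(k)\mathbf e_b\big)+O(\eta).
$$
Its $b$-coordinate is thus $(a-\mu(k))\sin\psi_k-\zeta(k)\cos\psi_k+O(\eta)$.

Let $\eta\to0$ along a subsequence on which the final values converge, for every model, to limits $\mu,\zeta$. The first relation in (20) is clear. At the turning point the $b$-coordinate is at most $h=a_0\sin\psi$. Hence
$$
(a-a_0)\sin\psi\le\mu\sin\psi+\zeta\cos\psi\le\zeta/\cos\psi,
$$
which is the second relation. At the last positive correction the $b$-coordinate equals $h$. If $\zeta>0$, this gives $h\le(a-\mu)_+\sin\psi-\zeta\cos\psi$, and (21) follows.

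**Releasing.** Suppose that $w_i^b\le0$ and $w_i^d=0$ for all $i$, and fix $w_j\ne0$. Let $\mathcal P$ index the models that are scalar multiples of $w_j$. There is a move to the bank $(w_i^\xi,0,0)$ with gain $\min_{i\in\mathcal P}(w_i^b)^2$.

Choose $v\perp\mathbf e_d$ that is orthogonal to $w_j$ but to no $w_i$ with $i\notin\mathcal P$. The regressor $\mathbf e_d+\epsilon'v$ gives zero error exactly on $\mathcal P$. For small $\eta'$, it therefore forces the next selection into $\mathcal P$. It changes the bank by only $O(\epsilon')$.

Next apply $\mathbf e_d+\epsilon\mathbf e_b$ once, and then $\mathbf e_d$ repeatedly. The first of these gives the errors $\epsilon w_i^b$ and multiplies $w_i^b$ by $\varrho=2/(2+\epsilon^2)$. The others drive $w_i^d$ back to zero. Letting $\epsilon'\to0$, we obtain a move with gain $\epsilon^2\min_{\mathcal P}(w_i^b)^2$ whose only effect is to multiply every $w_i^b$ by $\varrho$.

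This move preserves $\mathcal P$. Repeating it proves the claim, since
$$
\frac{\epsilon^2}{1-\varrho^2}=\frac{(2+\epsilon^2)^2}{4+\epsilon^2}\ge1.
$$

*Part 3: Accumulation of Error Energy.*

First clear the bank. Almost surely, all resulting vectors are nonzero. Put $\ell=(R-h)/4$ and $\omega=c_2M^{-1/(p-1)}$. For a small constant $c_2\le1$, the unit sphere of $\mathbb R^p$ contains $M$ points at mutual distances of at least $3\omega$.

Call one of these points *occupied* if some cleared vector has norm at least $h+3\ell$ and direction within $\omega$ of it. Each model occupies a given point with probability at least $c/M$. The number of occupied points therefore has mean at least $cM$. It changes by at most one when one model is redrawn. By the bounded differences inequality, it is at least half its mean with probability at least $1-e^{-cM}$.

On this event, we obtain a set $\mathcal N$ of at least $cM$ models, with norms at least $h+3\ell$ and directions at mutual distances of at least $\omega$. Put $\Delta=\ell\omega^2$.

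Repeat the following round for as long as the largest norm $a$ in $\mathcal N$ is at least $h+2\ell$. Let $j\in\mathcal N$ have this norm. Store with $g=w_j/a$ and $a_0=a-\Delta$, and then release with model $j$. In every round,
$$
a_0\ge h+\ell,\qquad a_0\ge a/2,\qquad\sin\psi\ge h/R,\qquad\cos^2\psi\ge1-h/a_0\ge\ell/R.
$$

Every other $i\in\mathcal N$ has $g^Tw_i\le a(1-\omega^2/2)\le a_0$. By (20) and (21), it is unchanged. Model $j$ keeps its direction, and its norm becomes $a-\mu_j$. By (21), no model of the bank becomes zero.

From (20), we have $\zeta_j\ge\Delta\sin\psi\cos\psi$ and $\zeta_j\ge\mu_j\cot\psi$. Hence $\zeta_j^2\ge\mu_j\Delta\ell/R$.

Suppose that, after storing, model $i$ equals $r$ times model $j$. Then $r\ne0$, so $\zeta_i=r\zeta_j$ is positive. By (21), $r>a_0/a\ge1/2$. The gain of the round is therefore at least
$$
\frac{\zeta_j^2}{4}\ge\frac{\Delta\ell}{4R}\,\mu_j.
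$$

Moves do not increase norms, so $(a-\mu_j)^2\le a^2-\zeta_j^2$. As $\zeta_j$ has a positive lower bound common to all rounds, the procedure stops. By then, the norm of every model in $\mathcal N$ has decreased by at least $\ell$. The total gain is at least
$$
\frac{\ell^3}{4R}\,|\mathcal N|\,\omega^2\ge cM^{1-2/(p-1)}.
$$
Fix a finite sequence of regressors, with tolerance $\eta'$, that realizes half this gain from the cleared bank $W^0$. Preceded by a sufficiently long clearing, it proves the theorem for $T=1$.

*Part 4: Longer Horizons.*

For Case 1, it suffices to make the banks at all samples $t\ge1$ arbitrarily small, while moving $W^0$ arbitrarily little. Their norms never increase afterwards, so they change the switching criterion by less than $\eta'$.

Fix $t\ge1$. Clearing at sample $t$, with zero initial state and zero earlier inputs, leaves $W^0$ unchanged. Given a unit vector $g\in\mathbb R^p$, the shift structure of (1) provides an initial state and inputs that yield $x(t)=g$. Multiply them by $\epsilon\cos\vartheta_k$, and set $u_k(t)=\epsilon\sin\vartheta_k$. By linearity, this realizes (18) at sample $t$.

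Rotate the cleared bank at sample $t$ through a fixed acute angle $\psi$ with $R\sin\psi<h(t)$, so that no correction occurs, and clear it again. Up to an arbitrarily small error, this multiplies its $g$-components by $\cos\psi$. Finitely many repetitions over a basis of $\mathbb R^p$ make that bank as small as desired.

During such a rotation, the regressor at sample $0$ is $\mathbf e_d+(\epsilon\cos\vartheta_k)v$ for a fixed $v\perp\mathbf e_d$. If $v=0$, then $W^0$ does not move. Otherwise, apply Lemma 2 with $\nu=\mathbf e_d$, with $K$ generating rotations in the plane of $\mathbf e_d$ and $v$, and with the angles $\arctan(\epsilon\|v\|\cos\vartheta_k)$. Here $\Pi K\Pi=0$. Thus $W^0$ moves by only $O(\epsilon+\sigma+N\sigma^2)$ throughout, and in particular meets no correction. Treating the samples one after another proves Case 1.

For Case 2 with $T\ge n+2$, use $u_k(1),\dots,u_k(n)$ to bring the state to zero in every iteration. Then $\phi_k(T-1)=\mathbf e_d+u_k(T-1)\mathbf e_b$. At this last sample, almost surely, the initial pairs $(w_j^b,w_j^d)$ are pairwise linearly independent, and $0\ne w_j^b<h(T-1)$.

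Keep $u_k(T-1)=0$ while sample $0$ is cleared for $k_0$ iterations. This multiplies the $w_j^d$ at the last sample by $2^{-k_0}$. Afterwards, the input $u_k(T-1)=-w_j^d/w_j^b$ gives zero error for model $j$ alone, so Case 2 selects $j$ for $u_{k+1}(0)$.

Over a fixed number of further iterations, these inputs and the changes in the $w_j^b$ tend to zero as $k_0\to\infty$. For large $k_0$, no correction occurs at the last sample. The update of the pairs is then linear and invertible, so they remain pairwise independent. We can therefore impose at sample $0$ the selections used in Part 3. ∎

Thus the exponent in Theorem 1 is sharp for every $p\ge4$, even though every individual model obeys the bound (7).

## 5 Multiple Models with a Single Projection

The projection is needed only to make (3) solvable with a bounded gain. This suggests applying it to just one model.

### 5.1 Control and Identification Laws

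Update model $1$ by (2). Update models $2,\dots,M$ by (2) with $\mathrm{Proj}$ omitted. Select a model by any criterion. If the selected model has $\hat b_{j,k}(t)<b_{\min}$, use model $1$ at that sample instead. Compute the input from (3).

### 5.2 Convergence Analysis

**Theorem 3.** *Under Assumptions 1–3, the modified scheme guarantees the following for every $p$, $M$ and $t$:*

1. *All estimates, states and inputs are bounded, and $\|\phi_k(t)\|\le\bar\phi$ with $\bar\phi$ independent of $M$.*
2. *Every identification error $\hat e_{j,k}(t+1)$ is square-summable over iterations.*
3. *The tracking error tends to zero, and*
$$
J(t)\le(p+3)\,\frac{4\bar\phi^2R^2}{3(1-\beta)^2}.\tag{22}
$$

*The bound (22) also holds for the unmodified scheme at every sample with $R\le h(t)$.*

*Proof.* The first two bounds in (7) hold with or without projection. The boundedness argument of Lemma 1 uses only $\|w_{j,k}\|\le R$, $|w_{j,k+1}^b|\le|(A_kw_{j,k})^b|$ and $\hat b_{j^*,k}\ge b_{\min}$. These remain true, which proves statements 1 and 2.

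Let $B_k=A_{k-1}\cdots A_1$, with $B_1=I$. For $j\ge2$ we have $w_{j,k}=B_kw_{j,1}$. Apply (8), without forcing, to an orthonormal basis $v_1,\dots,v_q$. This gives
$$
\sum_k\max_{j\ge2}(\nu_k^Tw_{j,k})^2\le R^2\sum_k\|B_k^T\nu_k\|^2=R^2\sum_{i=1}^q\sum_k(\nu_k^TB_kv_i)^2\le\tfrac43qR^2.
$$
Model $1$ adds at most $\frac43R^2$, and (6) gives (22). If $R\le h(t)$, the unmodified scheme makes no corrections at sample $t$, so the same argument applies. ∎

The bound (22) is $p+3$ times the single-model bound obtained from (6) and (7), however many models are used.

## 6 Examples

**Example 1: First-order plants.** All plants simulated in [1] have $p=1$. If $b_{\min}$ is chosen strictly below the input coefficient, Theorem 1 bounds their error energy independently of $M$. The growth found here cannot appear for these plants.

**Example 2: A delay line.** Take $n=p=5$, $\xi(x)=x$, $\theta_1=0$, $b=1$, $d=0$ and $b_{\min}=1/2$. Use Case 1 with $\bar\rho=2R/(1-\beta)$. For $R\le1/2$, the energy is bounded in $M$ by Theorem 3. For every $R>1/2$, Theorems 1 and 2 show that its worst-case order is exactly $\sqrt M$. With the modification of Section 5, it is bounded in $M$ for every $R$.

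## 7 Concluding Remarks

We have determined how the worst-case error energy of the scheme in [1] depends on the number of estimation models. It is bounded for $p\le3$ and has order $M^{1-2/(p-1)}$ for $p\ge4$. Projection never increases the parametric error of an individual model. However, it breaks the linear relations between the models, and switching can then collect errors from many of them in turn. Projecting only a fallback model preserves these relations among the others.

These are worst-case results, and they do not contradict the improvements observed in simulations. The tasks in Theorem 2 depend on the initial estimates, and we have not estimated their length. It remains open whether similar growth occurs for iteration-invariant tasks, or for criteria that accumulate errors over all past iterations. The boundary case $b(t)=b_{\min}$ is not covered by Theorems 1 and 2, and the lower bound for Case 2 is not proved for $2\le T\le n+1$.
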